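\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{question}{Question}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\Agn}{\operatorname{Agn}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Fast Rates for All Convex Lipschitz Proper Losses:\\
Three Outcomes Online, Four Offline, Five with Unlabeled Data}
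\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the Brier loss, a finite class $\cH$ can be learned agnostically at the
fast rate $\log|\cH|/m$. We ask when one predictor can keep this rate for all
convex $1$-Lipschitz proper losses on $K$ outcomes at once.

Our main result gives the minimax excess risk, up to logarithmic factors, for
every fixed $K$. From $n$ examples, of which $m$ are labeled, it is
\[
 \frac{\log|\cH|}{m}+(mn)^{-1/\max\{K-2,\,2\}}+m^{-2/\max\{K-3,\,2\}}.
\]
The corresponding online regret is $\log|\cH|+T^{1-2/\max\{K-1,\,2\}}$. The
fast rate therefore survives up to exactly three outcomes online, four
offline, and five with unlabeled data. Already for two hypotheses,
online-to-batch conversion loses a polynomial factor when $K\ge4$, and
unlabeled data gains a polynomial factor when $K\ge5$. Our offline learner
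alternates second-order multicalibration with weak learning of tests that are
too numerous to calibrate against, and returns a geometrically weighted
average of its iterates.
\end{abstract}

\tableofcontents

\section{Introduction}

A probability forecast is often published before anyone knows how it will be
scored. Omniprediction \citep{gopalan2022} addresses this by asking one
predictor to compete with a class $\cH$ under every loss in a family. Proper
losses that are convex in the forecast form a natural family, since they
penalize neither honest reporting nor the averaging of forecasts.

For binary outcomes, \citet{okoroafor2026} shows that all convex
$1$-Lipschitz proper losses together are no harder than one. His benchmark
is swap-agnostic learning, where the comparator picks a hypothesis for each
predicted value. He writes each loss as a positive mixture of clipped-ReLU
losses, controls this basis online by second-order multicalibration, and
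converts the result into an offline learner with excess risk
$\tO((\log|\cH|/m)^{2/3})$.

That rate pays for the swaps, and it would hide any smaller charge for not
knowing the loss. To expose this charge, we remove the swaps. A single loss
in the family can then be learned at the fast rate $\tO(\log|\cH|/m)$. With
two outcomes so can the whole family, by combining the clipped-ReLU basis with
the finite-family guarantee of \citet{chernov2009}. That basis, however, is
built from intervals of the line.

\begin{question}[The price of the convex family]
For how many outcomes can one predictor attain the fast rate under all convex
$1$-Lipschitz proper losses? What is the rate beyond that point?
\end{question}

The last step of the argument raises a second question. Online-to-batch
conversion is optimal for multicalibration \citep{collina2026} and is a
standard route to omniprediction \citep{okk2025,hu2026}.

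\begin{question}[The price of going through online learning]
Is the optimal offline rate for this family the optimal regret per round?
\end{question}

We answer both questions. The second answer is no, and the offline rate also
depends on the amount of unlabeled data.

\subsection{Contributions}

Throughout, $K$ is fixed and $|\cH|\le M$. Rates are minimax over such
classes, with $\log_2M$ at most the number of labels. Tildes hide constants
depending on $K$ and powers of $\log m$ or $\log T$.

\paragraph{The offline rate.}
From $n\ge m$ examples, of which $m$ are labeled, the minimax excess risk is
\begin{equation}\label{eq:main}
 \widetilde\Theta\Big(\frac{\log M}{m}+\eps_K(m,n)\Big),\qquad
 \eps_K(m,n)=(mn)^{-1/\max\{K-2,2\}}+m^{-2/\max\{K-3,2\}}
\end{equation}
(Theorems~\ref{thm:offline} and~\ref{thm:lower}). The output predictor is
deterministic. The losses need not be smooth or strictly proper, and the
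hypotheses may reach the boundary of the simplex.

\paragraph{The gap to online learning.}
The minimax regret is $\widetilde\Theta(\log M+T^{1-2/\max\{K-1,2\}})$
(Theorems~\ref{thm:online} and~\ref{thm:lower}). For fixed $M$, the rates
compare as follows.
\begin{center}
\begin{tabular}{cccc}
\toprule
Outcomes & Online, per round & Offline, $n=m$ & Offline, $n\to\infty$\\
\midrule
$2,3$ & $T^{-1}$ & $m^{-1}$ & $m^{-1}$\\
$4$ & $T^{-2/3}$ & $m^{-1}$ & $m^{-1}$\\
$5$ & $T^{-1/2}$ & $m^{-2/3}$ & $m^{-1}$\\
$K\ge6$ & $T^{-2/(K-1)}$ & $m^{-2/(K-2)}$ & $m^{-2/(K-3)}$\\
\bottomrule
\end{tabular}
\end{center}
With five outcomes, about $m^2$ unlabeled examples are necessary and
sufficient for the fast rate.

\paragraph{Swap regret without a basis.}
For $K\ge4$ the family contains no small positive basis
(Corollary~\ref{cor:nobasis}). Okoroafor's swap guarantee nevertheless extends
to every $K$, with swap regret $\tO(T^{(K-1)/(K+1)}(\log M)^{2/(K+1)})$ for
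the whole family (Theorem~\ref{thm:online}).

\subsection{Technical overview}

Under a proper loss, the regret of a prediction $p$ to an alternative $q$ is a
\emph{bias}, linear in the residual $e_y-p$, minus a nonnegative \emph{drift}
$D(p,q)$. Convexity forces the curvature of the Bayes risk to vary slowly. We
use this to write every loss as a member of a small net plus perturbations. At
scale $\alpha$, a perturbation has relative size about $\alpha$ and a free sign
on each of about $\alpha^{-(K-1)}$ cells. Online, we calibrate against all
sign patterns, and this is optimal.

Offline we can do better, because a perturbation of size $\alpha$ exploits
only an $\alpha$ fraction of the bias on its cells. It is enough to find
signs that capture an $\alpha$ fraction of that bias. Majority votes do this
even when most cells contain no labeled example. Unlabeled examples identify
cells of small mass, on which a single vote can safely be amplified.

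Suppose the weakly learned test has large bias, and we train a new predictor
that is calibrated against it. The new predictor must move, so the two
predictors cannot both have small drift against a hypothesis. Writing $D_s$
for the expected drift at stage $s$, we obtain, for some $\theta>0$,
\[
 \text{excess risk at stage }s\ \le\ -2\theta D_s+\theta D_{s+1}+\text{error}.
\]
This does not certify any single stage. However, the drifts telescope under
the weights $2^{-s}$, and convexity lets us average the predictors.

The lower bound mixes rare contexts that have fixed labels with more frequent
contexts whose labels are noise. A learner that has seen a context once cannot
tell which kind it is, and so cannot profit much from remembering its label.

\subsection{Relation to prior work}

The loss family and the use of second-order multicalibration to cancel bias
against drift come from \citet{okoroafor2026}. Section~\ref{sec:somc} adapts
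his guarantee to vector tests using known tools: defensive forecasting
\citep{chernov2009}, the minimax proof of calibration \citep{hart2025}, and an
exponential-moment argument in the style of \citet{zhang2006}.

The other closest work is \citet{liu2026}. They prove that the regret for all
binary Lipschitz proper losses, convex or not, is $\widetilde\Theta(T^{1/3})$,
and they note that it is unclear how to extend their method to more outcomes.
Our lower bounds use their device of pairing two hypotheses with two losses
whose sum does not depend on the outcomes.

For multiclass omniprediction, \citet{hu2026} obtain error $\eps$ from about
$\eps^{-(K+1)}$ rounds or samples. A recent preprint \citep{multi2026} shows
that for general Lipschitz losses the sample complexity is about
$\eps^{-(K-1)}$ when $K\ge4$. For our smaller family, \eqref{eq:main} gives
$\eps^{-(K-2)/2}$ in that range. Our swap exponent is the one that
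\citet{fishelson2025} obtain for smooth strongly convex losses without
contexts.

The differential condition behind Lemma~\ref{lem:curv} is known
\citep{bauschke2001,reid2012}, and the multiscale expansion is a form of
chaining. Weak learning by memorization goes back to \citet{goldman1995}.
\citet{gopfert2019} study when unlabeled data changes minimax rates in
classification.

\section{Preliminaries}

This section defines the benchmarks and collects the facts about convex proper
losses that we need. The letters $c,C$ denote positive constants that depend
only on $K$ and may change from line to line.

\subsection{Offline and online benchmarks}

Let $d=K-1$. Let $\Delta\subset\R^K$ be the probability simplex, with vertices
$e_y$, and let $V=\{v:\sum_kv_k=0\}$. Norms are Euclidean, and
$\|v\|_A^2=\ip v{Av}$. For a loss $\ell:\Delta\times[K]\to\R$ and
$\mu\in\Delta$, write $\ell(p,\mu)=\sum_y\mu_y\ell(p,y)$. The loss is
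\emph{proper} if $p=\mu$ minimizes $\ell(p,\mu)$ for each $\mu$. Let $\cL$ be
the set of proper losses for which every $\ell(\cdot,y)$ is convex and
$1$-Lipschitz.

Let $\cH$ be a class of at most $M$ maps $\cX\to\Delta$, where $M\ge2$. An
offline learner receives $n$ independent draws from a distribution $\cD$ on
$\cX\times[K]$ and sees the labels of the first $m\ge2$. It outputs a
predictor $\hat p$, whose excess risk is
\[
 \Agn_\cD(\hat p)=\sup_{\ell\in\cL}\max_{h\in\cH}
 \E\big[\ell(\hat p(X),Y)-\ell(h(X),Y)\big].
\]
By Jensen's inequality, replacing a randomized prediction by its mean never
increases this quantity.

An online learner sees $x_t$, draws $p_t$, and then sees $y_t$. The outcome may
depend on the law of $p_t$ but not on the draw. The regret is
\[
 \Reg_T=\sup_{\ell\in\cL}\max_{h\in\cH}
 \sum_{t=1}^T\big[\ell(p_t,y_t)-\ell(h(x_t),y_t)\big].
\]

In online statements we set $m=T$. Put $L=\lceil\log_2m\rceil$. In the upper
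bounds we assume that comparators take values in
$\Delta_\circ=\{q\in\Delta:\min_kq_k\ge1/(Km)\}$. Mixing them with the uniform
distribution achieves this at a cost of at most $2/m$ per example.

\subsection{Regular losses}

Let $\ell$ be a smooth proper loss and put $F(p)=-\ell(p,p)$. We take
derivatives within $V$ and write $H=\nabla^2F\succeq0$. Properness gives
$\sum_yp_y\nabla\ell(p,y)=0$, and hence
\begin{equation}\label{eq:savage}
 \ell(p,y)=-F(p)-\ip{\nabla F(p)}{e_y-p},\qquad
 \nabla\ell(p,y)=H(p)(p-e_y).
\end{equation}
The drift $D(p,q)=\ell(q,p)-\ell(p,p)$ is the Bregman divergence of $F$. With
$g_*(p,q)=\nabla F(q)-\nabla F(p)$, we have
\begin{align}
 \ell(p,y)-\ell(q,y)&=\ip{e_y-p}{g_*(p,q)}-D(p,q),\label{eq:identity}\\
 D(p,q)&=\int_0^1t\,\|q-p\|^2_{H(p+t(q-p))}\,dt,\label{eq:drift}\\
 D(p',p)&=D(p',q)-D(p,q)+\ip{p'-p}{g_*(p,q)}.\label{eq:three}
\end{align}
Call $\ell\in\cL$ \emph{regular} if it is $C^\infty$ up to the boundary and
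$\frac1{4m}I\preceq H\preceq\frac12I$. For such a loss, write $g_*$ as an
integral along $[p,q]$, discard $t<1/m$, and apply Cauchy--Schwarz with
\eqref{eq:drift}. This gives $\|g_*\|\le1/m+\sqrt{D\ln m}$, so
\begin{equation}\label{eq:growth}
 \|g_*(p,q)\|^2\le2L\,D(p,q)+2/m^2.
\end{equation}
The next lemma lets us prove upper bounds for regular losses only.

\begin{lemma}[Smoothing]\label{lem:smooth}
After subtracting a function of $y$, every $\ell\in\cL$ is uniformly within
$C/m$ of $4\sqrt K$ times a regular loss.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
We may assume $|\ell|\le2$. Let $\lambda=1/m$, and let $q$ have a smooth
density compactly supported in the interior of $\Delta$. Set
\[
 \ell'(p,y)=\E_q\,\ell\big((1-\lambda)p+\lambda q,\ (1-\lambda)e_y+\lambda q\big).
\]
For each $q$ the integrand belongs to $\cL$, so $\ell'\in\cL$. Also
$|\ell'-\ell|\le6/m$. Changing the integration variable to
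$(1-\lambda)p+\lambda q$ moves all dependence on $p$ into a smooth kernel, so
$\ell'$ is smooth. By \eqref{eq:savage}, its curvature satisfies
$Hv=-\sum_yv_y\nabla\ell'(p,y)$, so $H\preceq\sqrt K\,I$. Thus
$\ell'/(4\sqrt K)+\|p-e_y\|^2/(8m)$ is regular.
\end{proof}

\begin{lemma}[Curvature comparison]\label{lem:curv}
Let $\ell$ be regular. If $p,z\in\Delta$ and $z\ge sp$ coordinatewise, where
$0<s\le1$, then $sH(z)\preceq H(p)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Write $z=q+s(p-q)$ with $q\in\Delta$, and put $z_t=q+t(p-q)$. By
\eqref{eq:savage}, the Hessian of the convex function $\ell(\cdot,q)$ at $z_t$
is $H(z_t)+\partial_{z_t-q}H(z_t)=\frac d{dt}[tH(z_t)]$. Hence $tH(z_t)$ is
nondecreasing.
\end{proof}

Near the boundary, curvature can fall quickly, so a prediction can move far
while producing little drift. To account for this, define for
$\sigma\in[0,1]$ the vector $\psi(p,\sigma)$ with coordinates
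\[
 \psi_k(p,\sigma)=\min\{1,\sigma^2/p_k\}\qquad(0/0:=0).
\]
Note that $\psi_k\ge\sigma^2$ for every $k$, and that $\ip p\psi\le K\sigma^2$.

\begin{lemma}[Movement inequality]\label{lem:move}
For a regular loss, $p,p'\in\Delta$, and $\sigma\in[0,1]$,
\[
 \sigma\|p'-p\|_{H(p)}\le D(p',p)+5\ip{p'}{\psi(p,\sigma)}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:move}]
Assume $\sigma>0$, and put $\Psi=\ip{p'}{\psi(p,\sigma)}\ge\sigma^2$. The
coordinates with $p_k<\sigma^2$ carry at most $\Psi$ of the mass of $p'$.
Remove this mass and redistribute it in proportion to $p$, obtaining $p''$.
Then $\|p''-p'\|\le2\Psi$ and
$p''\le(1+\Psi/\sigma^2)p\le(2\Psi/\sigma^2)p$.

By Lemma~\ref{lem:curv}, $H\succeq\frac{\sigma^2}{2\Psi}H(p)$ along
$[p,p'']$. Thus $D(p'',p)\ge\frac{\sigma^2}{4\Psi}\|p''-p\|_{H(p)}^2$, which
gives $\sigma\|p''-p\|_{H(p)}\le\Psi+D(p'',p)$. Both sides are $1$-Lipschitz
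in $p''$, so replacing $p''$ by $p'$ costs at most $4\Psi$.
\end{proof}

\section{Second-Order Multicalibration}\label{sec:somc}

We need an online guarantee for unbounded tests and an offline guarantee for
bounded tests. Both follow from one potential argument.

\subsection{Algorithm}

\begin{lemma}[Exponential potential]\label{lem:potential}
Let $\Gamma\subset\Delta$ be finite, and let $\pi$ be a prior on finitely many
functions $f:\cX\times\Gamma\times[K]\to\R$. Suppose that for every
$\mu\in\Delta$, some $p\in\Gamma$ satisfies
$\E_{y\sim\mu}e^{f(x,p,y)}\le e^\gamma$ for all $f$ and $x$. Then an online
learner predicting in $\Gamma$ ensures, with probability at least $1-\delta$,
\[
 \sum_{t\le T}f(x_t,p_t,y_t)\le\gamma T+\ln\frac1{\pi(f)\delta}
 \qquad\text{for all }f.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $W_t(f)=\pi(f)\exp\sum_{s<t}f(x_s,p_s,y_s)$ and $Z_t=\sum_fW_t(f)$. Apply
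the minimax theorem to the matrix $(p,y)\mapsto\sum_fW_t(f)e^{f(x_t,p,y)}$.
It gives a law for $p_t$ under which $\E Z_{t+1}\le e^\gamma Z_t$ for every
$y_t$. Markov's inequality for $Z_{T+1}$ finishes the proof.
\end{proof}

\begin{corollary}[Online control]\label{cor:on}
Let $\Gamma$ be a $\rho$-net of $\Delta$, and let $\pi$ be a prior on finitely
many tests $g:\cX\times\Gamma\to\R^K$. An online learner ensures, with
probability at least $1-\delta$, that for all $g$,
\[
 \sum_t\ip{e_{y_t}-p_t}{g(x_t,p_t)}
 \le\sum_t\|g(x_t,p_t)\|^2+T\rho^2+\ln\frac1{\pi(g)\delta}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:on}]
Take $f=\ip{e_y-p}g-\|g\|^2$. If $\|p-\mu\|\le\rho$, Hoeffding's lemma gives
$\ln\E_{y\sim\mu}e^f\le\rho\|g\|-\frac34\|g\|^2\le\rho^2$.
\end{proof}

\subsection{Offline conversion}

\begin{corollary}[Offline control]\label{cor:off}
Let $\cG$ be a finite class of tests $g:\cX\times\Delta\to[-1,1]^K$. From
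$m_0\le m$ labeled examples one can learn a randomized predictor $P$ such
that, with probability at least $1-\delta$, for all $g\in\cG$,
\[
 \E\ip{e_Y-P}{g(X,P)}\le\E\sum_kP_k\,g_k(X,P)^2
 +\frac{C\ln(2|\cG|/\delta)}{m_0}.
\]
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:off}]
Let $v=\sum_kp_kg_k^2\le1$, let $\phi=\frac14(\ip{e_y-p}g-v)\le\frac12$, and
let $f=-\ln(1-\phi)$. Then $e^f\le1+\phi+2\phi^2$, so
\[
 \E_{y\sim p}e^f\le1-v/4+(v+v^2)/8\le1.
\]
Since $e^f\le2$, Lemma~\ref{lem:potential} applies with $\gamma=2/m$ when
$\Gamma$ is a $1/m$-net in the $\ell_1$ norm. Run it on the sample with the
uniform prior. With probability at least $1-\delta/2$, all tests satisfy
$\sum_tf_t\le2+\ln(2|\cG|/\delta)$.

Let $\bar\phi_t$ be the mean of $\phi_t$ given the first $t-1$ rounds. Since
$(1-x)e^x\le1$, the product $\prod_t(1-\phi_t)e^{\bar\phi_t}$ is a nonnegative
supermartingale. So with probability at least $1-\delta/2$, all tests satisfy
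$\sum_t\bar\phi_t\le\sum_tf_t+\ln(2|\cG|/\delta)$. Let $P$ use the prediction
rule of a uniformly random round. Then
$\E\phi(X,P,Y)=\frac1{m_0}\sum_t\bar\phi_t$.
\end{proof}

\section{Convex $1$-Lipschitz Proper Losses}

This section proves the decomposition that replaces the clipped-ReLU basis,
and then derives the online rates from it.

\subsection{The multiscale decomposition}

\begin{proposition}[Multiscale decomposition]\label{prop:dec}
Let $\Lambda\ge10$. There are a set $\cN$ of regular losses with
$\ln|\cN|\le(CL\Lambda)^{d+1}$ and an index set $\cI$ with $|\cI|\le CL^3$
that have the following properties. Each $\iota\in\cI$ has a scale
$\alpha_\iota\in(0,1]$, an amplitude $\omega_\iota\in[2^{-L},1]$, and a number
of cells $N_\iota\le(CL\Lambda/\alpha_\iota)^d$.

Each $\bar\ell\in\cN$, with curvature $\bar H$ and drift $\bar D$, determines
functions $g_0,g_\iota\in V$, $\sigma_\iota\in\{0,\omega_\iota\}$, and
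$Q_\iota\in[N_\iota]$ of $(p,q)\in\Delta\times\Delta_\circ$. For all $v\in V$
they satisfy
\begin{equation}\label{eq:features}
 \|g_0\|^2\le CL\bar D,\qquad
 2\|g_\iota\|^2\le\sigma_\iota^2\le C\bar D,\qquad
 |\ip v{g_\iota}|\le2\sigma_\iota\|v\|_{\bar H(p)}.
\end{equation}
For every regular $\ell$ there are $\bar\ell\in\cN$ and
$\xi_\iota:[N_\iota]\to[-1,1]$ such that, for all such $p,q$ and all $y$,
\begin{equation}\label{eq:dec}
 \ell(p,y)-\ell(q,y)\le\ip{e_y-p}{g_0}-\frac{c_0}L\bar D(p,q)
 +\frac C\Lambda\sum_{\iota\in\cI}\alpha_\iota\,\xi_\iota(Q_\iota)
 \ip{e_y-p}{g_\iota}+\frac{CL}m.
\end{equation}
The constants $c_0>0$ and $C$ do not depend on $\Lambda$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:dec}]
\emph{Cells.} Let $\Omega=\{z\in\Delta:\min_kz_k\ge1/(2Km^2)\}$. For
$0\le j\le L$, partition $\Omega$ into level-$j$ cells according to the
integers $\lfloor\Lambda2^j\ln(z_k/z_K)\rfloor$, $k<K$. These partitions are
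nested, and level $j$ has at most $(CL\Lambda2^j)^d$ cells.

If $z,z'$ share a level-$j$ cell, the numbers $\ln(z_k/z'_k)$ differ from one
another by at most $2^{1-j}/\Lambda$. They are neither all positive nor all
negative. So for every regular loss, Lemma~\ref{lem:curv} gives
\begin{equation}\label{eq:cell}
 H(z)\preceq\exp(2^{1-j}/\Lambda)\,H(z').
\end{equation}
Fix a representative in each cell, and write $z^{(j)}$ for the representative
of the level-$j$ cell of $z$.

\emph{The net.} Fix an orthonormal basis $u_1,\dots,u_d$ of $V$. For each
regular loss, record the entries of $H$ at the level-$0$ representatives,
rounded down to multiples of $1/(4dm\Lambda)$. Let $\cN$ contain one loss for
each record that occurs. Its size is as claimed. Given $\ell$, take
$\bar\ell\in\cN$ with the same record and put $G=H-\bar H$. Since
$\bar H\succeq I/(4m)$, we have $\pm G(z^{(0)})\preceq\bar H(z^{(0)})/\Lambda$.
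By \eqref{eq:cell}, all values of $H$ and $\bar H$ on a level-$0$ cell are
then within a factor $2$ of one another.

\emph{Convexity.} Put $z(t)=p+t(q-p)$ and $z_i=z(2^{-i})$. For $0\le i\le L$,
the point $z_i$ lies in $\Omega$. Let $v_i=z_i-p=z_{i-1}-z_i$. Convexity and
\eqref{eq:savage} give
\[
 \ell(z_i,y)-\ell(z_{i-1},y)\le\ip{e_y-z_i}{H(z_i)v_i}
 =\ip{e_y-p}{H(z_i)v_i}-\|v_i\|^2_{H(z_i)}.
\]
Set $g_0=\sum_{i=1}^L\bar H(z_i)v_i$ and
$S=\sum_{i=1}^L\|v_i\|^2_{\bar H(z_i)}$. Summing over $i$ and using
$\|z_L-p\|\le2/m$,
\begin{equation}\label{eq:path}
 \ell(p,y)-\ell(q,y)\le\ip{e_y-p}{g_0}-\frac S2
 +\sum_{i=1}^L\ip{e_y-p}{G(z_i)v_i}+\frac2m.
\end{equation}

We compare $S$ with $\bar D$ using \eqref{eq:drift} and Lemma~\ref{lem:curv}.
For $t\in[2^{-i-1},2^{-i}]$ we have $z_i\ge z(t)/2$, so
$\bar H(z_i)\preceq2\bar H(z(t))$. Hence $S\le C\bar D$, and
$\|g_0\|^2\le LS\le CL\bar D$. For $t\in[2^{-i},2^{1-i})$ we have
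$z(t)\ge(1-t)z_i$, so $\bar H(z(t))\preceq\bar H(z_i)/(1-t)$. Integrating over
$[2^{-L},1-2^{-L}]$ and bounding the rest trivially gives
$\bar D\le CLS+C/m$. This yields the drift term in \eqref{eq:dec}.

\emph{The perturbation.} Write $G(z)=\sum_{j=0}^LE_j+O(1/m)$, where
$E_0=G(z^{(0)})$ and $E_j=G(z^{(j)})-G(z^{(j-1)})$. The matrices $E_j$ and
$A=\bar H(z^{(j)})$ depend only on the level-$j$ cell of $z$. By
\eqref{eq:cell} and the choice of $\bar\ell$, we have
$\pm E_j\preceq C2^{-j}A/\Lambda$. Therefore
\[
 E_jv=\frac{C2^{-j}}\Lambda\sum_{a,b\le d}\xi_{ab}\,
 \ip{u_b}{A^{1/2}v}\,A^{1/2}u_a,
\]
where each $\xi_{ab}\in[-1,1]$ depends only on the cell.

Apply this with $z=z_i$ and $v=v_i$. The number $w=\ip{u_b}{A^{1/2}v_i}$
satisfies $|w|\le1/2$. Its binary expansion gives
$w=\sum_\omega w_\omega+O(1/m)$, where $\omega$ ranges over
$\{2^{-1},\dots,2^{-L}\}$, $w_\omega\in\{0,\pm\omega\}$, and
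$|w_\omega|\le|w|$. For $\iota=(i,j,a,b,\omega)$, put
\[
 \alpha_\iota=2^{-j},\qquad\omega_\iota=\omega,\qquad
 g_\iota=w_\omega A^{1/2}u_a,\qquad\sigma_\iota=|w_\omega|,
\]
and let $Q_\iota$ be the level-$j$ cell of $z_i$. Substituting into
\eqref{eq:path} proves \eqref{eq:dec}. The remaining bounds in
\eqref{eq:features} follow from $A\preceq I/2$, $w^2\le2S$, and
$A\preceq2\bar H(z_i)\preceq4\bar H(p)$.
\end{proof}

From now on, $\Lambda=C_1L^5$ with $C_1$ a sufficiently large constant. Then
$\ln|\cN|=\tO(1)$ and $N_\iota=\tO(\alpha_\iota^{-d})$. Let $g_*$ refer to
$\bar\ell$. By \eqref{eq:growth} and \eqref{eq:features}, we may fix
$\eta=c/L^2\le1$ so that
\begin{equation}\label{eq:eta}
 \eta\|g_0\|^2\le\frac{c_0}{2L}\bar D,\qquad
 2\eta\|g_*\|^2\le\bar D+\frac1m.
\end{equation}

\subsection{Online regret and swap regret}

\begin{theorem}[Online rates]\label{thm:online}
Let $\Gamma$ be a finite $\rho$-net of $\Delta$, and let $\Phi$ be a finite
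class of comparators $\phi:\cX\times\Gamma\to\Delta$. An online learner
predicting in $\Gamma$ ensures, with probability at least $1-\delta$,
\[
 \sup_{\ell\in\cL}\max_{\phi\in\Phi}
 \sum_t\big[\ell(p_t,y_t)-\ell(\phi(x_t,p_t),y_t)\big]
 \le\tO\Big(\ln\frac{|\Phi|}\delta+T\rho^2+T^{1-2/\max\{d,2\}}\Big).
\]
In particular, one can achieve $\E\Reg_T\le\tO(\log M+T^{1-2/\max\{d,2\}})$.
For $M\le2^T$, one can also achieve expected regret
$\tO(T^{d/(d+2)}(\log M)^{2/(d+2)})$ against all swap rules, which assign a
hypothesis to each predicted value.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:online}]
For $\bar\ell\in\cN$ and $\phi\in\Phi$, evaluate the functions of
Proposition~\ref{prop:dec} at $(p,\phi(x,p))$. Apply Corollary~\ref{cor:on} to
the tests $\eta g_0$ and $\alpha_\iota^{-1}\xi(Q_\iota)g_\iota$, where
$\xi\in\{\pm1\}^{N_\iota}$. The prior picks $\bar\ell$, $\phi$, and an index in
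$\cI\cup\{0\}$ uniformly, and then picks $\xi$ uniformly. Put
$b=T\rho^2+\ln(|\cN||\Phi|(|\cI|+1)/\delta)$ and $r_t=e_{y_t}-p_t$. By
\eqref{eq:eta} and \eqref{eq:features},
\[
 \sum_t\ip{r_t}{g_0}\le\frac{c_0}{2L}\sum_t\bar D+\frac b\eta,\qquad
 \alpha_\iota\sum_t\xi(Q_\iota)\ip{r_t}{g_\iota}
 \le\sum_t\sigma_\iota^2+\alpha_\iota^2(N_\iota+b).
\]
The second bound extends to $\xi\in[-1,1]^{N_\iota}$ by linearity. Its left
side is also at most
$\alpha_\iota\sum_t\sigma_\iota\le\sum_t\sigma_\iota^2+\alpha_\iota^2T$.
Moreover, $\alpha^2\min\{\alpha^{-d},T\}\le T^{1-2/\max\{d,2\}}$ for all
$\alpha\in(0,1]$.

Now sum \eqref{eq:dec} over the rounds. The terms $\sigma_\iota^2$ contribute
at most $CL^3\Lambda^{-1}\sum_t\bar D$, which the remaining drift absorbs. This
proves the first claim. For the other two, take $\delta=1/T$, and use either
$\Phi=\cH$ with $\rho=1/T$, or $\Phi=\cH^\Gamma$ with $|\Gamma|\le C\rho^{-d}$
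and $\rho=(\ln M/T)^{1/(d+2)}$.
\end{proof}

\section{The Offline Learner}

This section proves our main upper bound. We first show how to learn the signs
at one scale weakly, then describe the algorithm, and finally assemble the
bound.

\begin{theorem}[Offline rate]\label{thm:offline}
For $n\ge m\ge2$, there is a learner that outputs a deterministic predictor
$\hat p$ such that, for every $\cD$, with probability at least $1-\delta$,
\[
 \Agn_\cD(\hat p)\le\tO\Big(\frac{\ln(M/\delta)}m+\eps_K(m,n)\Big).
\]
Taking $\delta=1/m$ gives the upper bound in \eqref{eq:main} in expectation.
\end{theorem}

\subsection{Weak learning on cells}\label{sec:weak}

Let $(Z,Y)$ be a random example. Let $Q\in[N]$, $p\in\Delta$,
$\sigma\in\{0,\omega\}$, and $g\in V$ be known functions of $Z$, with
$2\|g\|^2\le\sigma^2$ and $\omega\in[2^{-L},1]$. The largest bias obtainable
by choosing a sign on each cell is
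\[
 B=\sum_{j=1}^N\big|\E\big[\mathbf 1\{Q=j\}\ip{e_Y-p}g\big]\big|.
\]
Put $R_*=\min\{1/\omega,\sqrt{n/m}\}$, and let $R$ range over the powers of two
in $[1,R_*]$. There are at most $2L$ such values. Draw a labeled sample whose
size is Poisson with mean $m_0$. For each $R$, draw an independent unlabeled
sample whose size is Poisson with mean $(R^2-1)m_0$. Discard all examples with
$\sigma=0$.

Each remaining labeled example casts a random vote in $\{\pm1\}$ for its cell,
with conditional mean $\ip{e_Y-p}g/\omega\in[-1,1]$. Let $\hat\xi_R(j)=0$ if
the unlabeled sample for $R$ hits cell $j$. Otherwise let $\hat\xi_R(j)$ be $R$
times the sign of the vote total in cell $j$, with $\operatorname{sign}0=0$.
Define
\[
 \hat g_R=\hat\xi_R(Q)\,g,\qquad\hat\sigma_R=|\hat\xi_R(Q)|\,\sigma\le1.
\]

\begin{lemma}[Weak learning]\label{lem:weak}
Let $\alpha\in(0,1]$ and $\tau\ge1$. With probability at least
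$1-6Le^{-\tau}$, the following hold, where expectations are over a fresh
example:
\begin{gather}
 \E\psi_Y(p,\hat\sigma_R)\le\E\psi_Y(p,\sigma)+\tau/m_0
 \qquad\text{for every }R,\label{eq:cost}\\
 \alpha B\le C\sum_R\big[\E\ip{e_Y-p}{\hat g_R}\big]_+
 +CL\Big(\E\sigma^2+\frac\tau{m_0}\Big)
 +C\min\Big\{\alpha^2,\ \frac N{m_0}\Big(\alpha^4+\alpha^3\sqrt{\frac mn}\Big)\Big\}.
 \label{eq:weak}
\end{gather}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:weak}]
Poisson sampling makes the cells independent. Let $\lambda_j$ be the expected
number of votes in cell $j$, and let $b_j$ be their expected total. We ignore
cells with $\lambda_j=0$. With $X_{j,R}=b_j\hat\xi_R(j)$,
\[
 B=\frac\omega{m_0}\sum_j|b_j|,\qquad
 \E\ip{e_Y-p}{\hat g_R}=\frac\omega{m_0}\sum_jX_{j,R},\qquad
 \E\sigma^2=\frac{\omega^2}{m_0}\sum_j\lambda_j.
\]
Write $\mathbf E$ for expectation over the samples and votes, and drop $j$ when
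discussing one cell.

\emph{Proof of \eqref{eq:cost}.} For $R=1$ we have $\hat\sigma_R\le\sigma$. For
$R\ge2$, let $v=m_0\E[\mathbf 1\{Q=j\}\psi_Y(p,\sigma)]$, and define $\hat v$ in
the same way with $\hat\sigma_R$. Then $\hat v\le\min\{\lambda,R^2v\}$, and
$\hat v\ne0$ with probability at most $\lambda e^{-(R^2-1)\lambda}$. Using
$e^x\le1+xe^x$,
\[
 \mathbf Ee^{\hat v}\le1+v\,R^2\lambda\,e^{-(R^2-2)\lambda}
 \le1+v\,R^2\lambda\,e^{-R^2\lambda/2}\le e^v.
\]
Multiply over the cells and apply Markov's inequality.

\emph{The mean of the votes.} Consider $\nu\in\{2i+1,2i+2\}$ independent votes
of mean $\beta\ge0$. The sign of their total has expectation
\[
 (2i+1)\binom{2i}i4^{-i}\int_0^\beta(1-t^2)^i\,dt\ \ge\ c\min\{1,\beta\sqrt\nu\}.
\]
In particular, $X_R$ has nonnegative mean given the number of votes.

If $\lambda\ge1$, then by Paley--Zygmund there are at least $\lambda/2$ votes
with probability at least $1/8$. Hence
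$\mathbf EX_1\ge c\min\{|b|,b^2/\sqrt\lambda\}$. If $\lambda<1$, take the
largest allowed $R$ with $R^2\lambda\le1$, so that
$1/R\le2(\sqrt\lambda+1/R_*)$. With probability
$\lambda e^{-R^2\lambda}\ge\lambda/e$, the cell has one vote and no unlabeled
hit. Hence $\mathbf EX_R\ge Rb^2/e$. In both cases, with
$\kappa=\sqrt\lambda+1/R_*$,
\begin{equation}\label{eq:onecell}
 \alpha|b|\le\min\{|b|,b^2/\kappa\}+\alpha^2\kappa
 \le C\sum_R\mathbf EX_R+\alpha^2\kappa.
\end{equation}

\emph{Concentration.} We use the following form of Hoeffding's inequality
\citep[Theorem~2.6.2 and Lemma~2.6.8]{vershynin2018}. Suppose the $X_j$ are
independent and $\mathbf E\exp((X_j-x_j)^2/s_j^2)\le2$ for constants $x_j$.
Then $|\sum_j(X_j-\mathbf EX_j)|\le C(\tau\sum_js_j^2)^{1/2}$ with probability
at least $1-2e^{-\tau}$.

We check this condition with $s^2=8\lambda$. For $R\ge2$ take $x=0$, since
$|X_R|\le R\lambda$ and $X_R\ne0$ with probability at most
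$e^{-3R^2\lambda/4}$. For $R=1$ take $x=|b|$. Then $|X_1-x|\le2|b|$, and
$X_1=x$ whenever the votes agreeing in sign with $b$ are a strict majority.
The two vote counts are independent Poisson variables with means
$\lambda_\pm=(\lambda\pm|b|)/2$. A Chernoff bound therefore gives
$\Pr(X_1\ne x)\le\exp(-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2)
\le e^{-b^2/(2\lambda)}$, which verifies the condition. Thus each
$\frac\omega{m_0}\sum_jX_{j,R}$ is within
$C\sqrt{\tau\E\sigma^2/m_0}\le C(\E\sigma^2+\tau/m_0)$ of its mean.

\emph{Proof of \eqref{eq:weak}.} We always have $\alpha B\le\alpha\E\sigma$.
This is at most $\E\sigma^2+\alpha^2$, and it is at most $\E\sigma^2$ when
$\omega\ge\alpha$. It remains to prove the second branch of the minimum when
$\omega<\alpha$. Sum \eqref{eq:onecell} over the cells and multiply by
$\omega/m_0$. By Cauchy--Schwarz, the terms $\alpha^2\kappa$ contribute at most
\[
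 \alpha^2\sqrt{\frac{N\,\E\sigma^2}{m_0}}+\frac{\alpha^2\omega N}{R_*m_0}
 \le\E\sigma^2+\frac N{m_0}\Big(\alpha^4+\alpha^2\omega^2
 +\alpha^2\omega\sqrt{\frac mn}\Big).
\]
Now use $\omega<\alpha$ and the concentration bound.
\end{proof}

\subsection{Algorithm}

Let $m_0=\lfloor m/(4L)\rfloor$. We train randomized predictors
$P_1,\dots,P_{L+1}$ in order. For $s\ge2$, the predictor $P_s$ takes
$(X,P_{s-1})$ as its context. On any new example, labeled or not, we generate
this context by running the earlier predictors with fresh randomness. Stage
$s$ has two steps, each using fresh examples.
\begin{enumerate}
\item If $s\ge2$, draw the Poisson samples of Section~\ref{sec:weak} with
$Z=(X,P_{s-1})$ and $p=P_{s-1}$. For every
$(\bar\ell,h,\iota)\in\cN\times\cH\times\cI$, run the weak learner on these
samples, with $Q_\iota,\sigma_\iota,g_\iota$ evaluated at $(P_{s-1},h(X))$.
This gives $\hat g_{\iota,R}$ and $\hat\sigma_{\iota,R}$.
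\item Obtain $P_s$ from Corollary~\ref{cor:off} with the following tests, for
all $\bar\ell,h,\iota,R$. The \emph{current} tests are
\[
 \eta g_0,\qquad\eta g_*,\qquad\psi(p,\sigma_\iota),
\]
evaluated at $(p,h(X))$, where $p$ is the prediction of this stage. For
$s\ge2$, the \emph{inherited} tests are
\[
 -\eta g_*,\qquad\hat g_{\iota,R},\qquad
 -\tfrac12\psi(P_{s-1},\hat\sigma_{\iota,R}),
\]
evaluated at $(P_{s-1},h(X))$. All these tests take values in $[-1,1]^K$.
\end{enumerate}
The output is
\[
 \hat p(x)=\frac1{1-2^{-L}}\sum_{s=1}^L2^{-s}\,\E[P_s\mid X=x].
\]
The expectation here is only over the predictors' own randomness, so the
learner can compute it.

\subsection{Assembling the bound}

\begin{proof}[Proof of Theorem~\ref{thm:offline}]
We may assume that $m$ is large and that $\ln(1/\delta)\le cm$, since
otherwise the bound is trivial. The second steps use at most $m/2$ labels in
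total. The labeled Poisson samples have total mean at most $m/4$. Unlabeled
samples are drawn only if $n\ge4m$, and their total mean is at most
$\frac43(n/m-1)Lm_0\le(n-m)/3$. So the algorithm runs out of examples with
probability at most $\delta/2$, in which case it returns any predictor.

Condition on the earlier steps in turn and take a union bound. Outside a
further event of probability $\delta/2$, every application of
Corollary~\ref{cor:off} and Lemma~\ref{lem:weak} succeeds, with
$\tau=\tO(\ln(M/\delta))$. Below, $a$ denotes a quantity that is
$\tO(\ln(M/\delta)/m)$ and may change from line to line.

Fix a regular loss $\ell$, its net point $\bar\ell$, and $h\in\cH$. Let
$D_s=\E\bar D(P_s,h(X))$. Fix $s\le L$, write $P=P_s$ and $P'=P_{s+1}$, and
evaluate all tests at $(P,h(X))$.

\emph{Step 1: the current tests.} By \eqref{eq:eta} and \eqref{eq:features},
the tests $\eta g_0$ and $\psi(p,\sigma_\iota)$ of stage $s$ give
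\begin{equation}\label{eq:current}
 \E\ip{e_Y-P}{g_0}\le\frac{c_0}{2L}D_s+a,\qquad
 \E\psi_Y(P,\sigma_\iota)\le2K\,\E\sigma_\iota^2+a\le CD_s+a.
\end{equation}

\emph{Step 2: movement produces drift.} Add the guarantees for $\eta g_*$ at
stage $s$ and for $-\eta g_*$ at stage $s+1$. The label cancels, leaving
$\E\ip{P'-P}{g_*}\le2\eta\E\|g_*\|^2+a\le D_s+a$. By \eqref{eq:three},
\begin{equation}\label{eq:moved}
 \E\bar D(P',P)\le D_{s+1}+a.
\end{equation}

\emph{Step 3: the bias of a learned test.} Fix $\iota$ and $R$, omit these
subscripts, and put $\hat\psi=\psi(P,\hat\sigma)$. By \eqref{eq:cost} and
\eqref{eq:current}, $\E\hat\sigma^2\le\E\hat\psi_Y\le CD_s+a$. The inherited
test $-\frac12\hat\psi$ of stage $s+1$ gives
\[
 \tfrac12\E\ip{P'}{\hat\psi}-\tfrac12\E\hat\psi_Y
 \le\tfrac14\E\ip{P'}{\hat\psi}+a,
\]
so $\E\ip{P'}{\hat\psi}\le CD_s+a$. Now use the inherited test $\hat g$,
followed by \eqref{eq:features}, Lemma~\ref{lem:move}, and \eqref{eq:moved}:
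\begin{align*}
 \E\ip{e_Y-P}{\hat g}
 &=\E\ip{e_Y-P'}{\hat g}+\E\ip{P'-P}{\hat g}\\
 &\le\E\hat\sigma^2+a+2\,\E\big[\hat\sigma\|P'-P\|_{\bar H(P)}\big]\\
 &\le\E\hat\sigma^2+a+2\,\E\bar D(P',P)+10\,\E\ip{P'}{\hat\psi}
 \ \le\ C(D_s+D_{s+1})+a.
\end{align*}

\emph{Step 4: all sign patterns.} For every $\alpha\in(0,1]$,
\[
 \min\Big\{\alpha^2,\frac{\alpha^{4-d}}m\Big\}\le m^{-2/\max\{d-2,2\}},\qquad
 \min\Big\{\alpha^2,\frac{\alpha^{3-d}}{\sqrt{mn}}\Big\}
 \le(mn)^{-1/\max\{d-1,2\}}.
\]
Take $\alpha=\alpha_\iota$ in \eqref{eq:weak}. Since
$N_\iota=\tO(\alpha_\iota^{-d})$, its last term is $\tO(\eps_K(m,n))$. Let
$\eps$ denote a quantity of the order claimed in the theorem. By Step 3, for
every $\xi_\iota:[N_\iota]\to[-1,1]$,
\[
 \alpha_\iota\,\E\big[\xi_\iota(Q_\iota)\ip{e_Y-P}{g_\iota}\big]
 \le CL(D_s+D_{s+1})+\eps.
\]

\emph{Step 5: telescoping.} Put $\theta=c_0/(6L)$. Insert Step 4 and
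\eqref{eq:current} into \eqref{eq:dec}. Since $\Lambda=C_1L^5$ with $C_1$
large,
\[
 \E[\ell(P_s,Y)-\ell(h(X),Y)]
 \le-3\theta D_s+\frac{CL^4}\Lambda(D_s+D_{s+1})+\eps
 \le-2\theta D_s+\theta D_{s+1}+\eps.
\]
Finally,
\[
 \sum_{s=1}^L2^{-s}(-2D_s+D_{s+1})=-D_1+2^{-L}D_{L+1}\le1/m.
\]
By Jensen's inequality, $\hat p$ has excess risk at most $\eps+C/m$ for the
pair $(\ell,h)$. The good event does not depend on this pair, so
Lemma~\ref{lem:smooth} completes the proof.
\end{proof}

\section{Lower Bounds}

This section shows that every term in the offline rate and in the ordinary
regret bound is necessary. The polynomial terms all come from one pair of
perturbed Brier losses.

\begin{theorem}[Matching lower bounds]\label{thm:lower}
Let $n\ge m\ge2$ and $2\le M\le2^m$. There is a class of at most $M$
hypotheses for which every offline learner has
\[
 \sup_\cD\E\Agn_\cD(\hat p)\ge c\Big(\frac{\log M}m+\eps_K(m,n)\Big).
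\]
For $2\le M\le2^T$, there are a class of at most $M$ hypotheses and an
oblivious adversary against which every online learner has
$\E\Reg_T\ge c(\log M+T^{1-2/\max\{d,2\}})$.
\end{theorem}

\subsection{Two losses and two hypotheses}

Fix $N\ge1$. For $\rho=cN^{-1/d}\le1/(2K)$, choose $q_1,\dots,q_N\in\Delta$
with all coordinates at least $1/(2K)$ and mutual distances at least $4\rho$.
Let $u=(e_1-e_2)/\sqrt2$. Fix a smooth $\varphi:V\to\R$ that equals
$\frac12\ip vu^2$ when $\|v\|\le1$ and vanishes when $\|v\|\ge2$. For
$\zeta\in[-1,1]^N$, define
\[
 F_\pm(p)=\tfrac14\|p\|^2\pm\kappa\rho^3\sum_i\zeta_i\,
 \varphi\big((p-q_i)/\rho\big),
\]
and let $\ell_\pm$ be the losses given by \eqref{eq:savage}. The perturbation
has second and third derivatives bounded by $C\kappa$. The partial losses have
gradient $H(p)(p-e_y)$ and Hessian $H+\partial_{p-e_y}H$. Hence
$\ell_\pm\in\cL$ for a small constant $\kappa>0$.

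Take $\cX=[N]$ and $h_\pm(i)=q_i\pm su$, where $0<s\le\rho$. The perturbations
cancel in the learner's two losses, and direct substitution gives
\begin{equation}\label{eq:pair}
 \sum_\pm\big[\ell_\pm(p,y)-\ell_\pm(h_\pm(i),y)\big]
 =\frac W2-\frac{s^2}2+2\kappa\rho s\,\zeta_i\ip u{e_y-q_i},
\end{equation}
where $W=\|p-e_y\|^2-\|q_i-e_y\|^2$.

Draw labels $y_i\sim q_i$ independently. We use two kinds of contexts. A
\emph{fixed} context $i$ always has label $y_i$, and we set
$\zeta_i=\operatorname{sign}\ip u{e_{y_i}-q_i}$. A \emph{noisy} context
receives a fresh label from $q_i$ each time it occurs, and we set $\zeta_i=0$.
The kinds are chosen independently of the $y_i$.

The outcome $y_i=1$ alone shows that
$\E|\ip u{e_{y_i}-q_i}|\ge c_2:=1/(4K^2)$. Choose $s=c_2\kappa\rho$. If the
fixed contexts have total mass at least $1/2$, then \eqref{eq:pair} gives
\begin{equation}\label{eq:reduce}
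 \E\Agn_\cD(\hat p)\ge\tfrac14(s^2+\E W)\ge cN^{-2/d}+\tfrac14\E W.
\end{equation}
Here $W$ is evaluated on a fresh example, and the expectations include the
random choice of $\cD$.

\subsection{The value of memorization}

\begin{lemma}[Memorization bound]\label{lem:memo}
For every $N$, there is a prior over distributions of the above form, with
fixed contexts of total mass at least $1/2$, under which every learner has
\[
 \E W\ge-41\min\{m/N,\ mn/N^2\}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:memo}]
Let context $i$ have mass $w_i$ and label law $\mu_i$. Predicting $q_i+v$ there
contributes
\begin{equation}\label{eq:contrib}
 w_i\big(\|v\|^2-2\ip v{\mu_i-q_i}\big)
\end{equation}
to the mean of $W$. This is at least $-2w_i$, and it is nonnegative if $i$ is
noisy. If $i$ never appears with a label, then $w_i(\mu_i-q_i)$ has posterior
mean zero, so \eqref{eq:contrib} has nonnegative posterior mean.

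If $N<4n$, make all contexts fixed and equally likely. Then $\E W\ge-2m/N$,
which suffices because $m/N\le4mn/N^2$.

If $N\ge4n$, let a uniformly random set of $2n$ contexts be noisy, each with
mass $1/(4n)$. The others are fixed, each with mass $w=1/(2N-4n)\le1/N$. We
split the contexts that appear with a label into two groups.

\emph{Contexts appearing at least twice among the $n$ examples.} The expected
number of fixed contexts in this group is at most
$mn\sum_{i\text{ fixed}}w^2=mnw/2$. So the group contributes at least
$-mn/N^2$ in expectation.

\emph{Contexts appearing exactly once.} Let $i$ be such a context. Condition
on the sample and on the kinds of all other observed contexts. Suppose that
$b<n$ of those are noisy and that $U\ge3n$ contexts are unobserved. The numbers
of consistent noisy sets with and without $i$ are in the ratio
\[
 \binom U{2n-b-1}\Big/\binom U{2n-b}=\frac{2n-b}{U-2n+b+1}\ge\frac nN.
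\]
A single label has law $q_i$ under either kind. So the likelihood ratio is the
ratio of the masses, which is at least $N/(4n)$. The posterior odds that $i$ is
noisy are therefore at least $1/4$.

Given the sample alone, it follows that $w_i$ has mean at least $1/(20n)$,
while the mean of $w_i(\mu_i-q_i)$ has norm at most $\sqrt2/N$. Minimizing over
$v$ shows that \eqref{eq:contrib} has posterior mean at least $-40n/N^2$. This
group has at most $m$ members, so $\E W\ge-41mn/N^2$.
\end{proof}

\subsection{Assembling the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove each term separately. By \eqref{eq:reduce} and
Lemma~\ref{lem:memo}, two hypotheses force expected excess risk at least
\[
 cN^{-2/d}-C\min\{m/N,\ mn/N^2\}.
\]
Let $C'$ be a large constant. For $d>4$, the choice
$N=\lceil C'm^{d/(d-2)}\rceil$ gives $cm^{-2/(d-2)}$. For $d>3$, the choice
$N=\lceil C'(mn)^{d/(2d-2)}\rceil$ gives $c(mn)^{-1/(d-1)}$. For smaller $d$,
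the corresponding term of $\eps_K$ is at most $1/m$ and is covered by the term
$\log M/m$.

Online, take $N=T$, make every context fixed, and let $x_t=t$. The label $y_t$
is independent of $p_t$, so $\E W\ge0$ in each round. Summing \eqref{eq:pair}
gives $\E\Reg_T\ge cT^{1-2/d}$. For $d=1$, the required constant is covered by
the term $\log M$.

For the terms in $\log M$, let $k=\lfloor\log_2M\rfloor$ and use the loss
$\frac14\|p-e_y\|^2$. Give contexts $1,\dots,k$ fixed labels drawn uniformly
from $\{1,2\}$, and give context $0$ the label $1$. Let $\cH$ contain the $2^k$
corresponding vertex-valued predictors, one of which has zero loss. A learner
has expected loss at least $1/8$ on a context $i\ge1$ whose label it has not
seen. Online, present $1,\dots,k$ and then repeat $0$, which gives regret at
least $k/8$. Offline, give each $i\ge1$ mass $1/(2m)$. Its label is unseen with
probability at least $1/2$, which gives excess risk at least $k/(32m)$.
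\end{proof}

\begin{corollary}[No small positive basis]\label{cor:nobasis}
Let $K\ge4$, and let $\mathcal B\subset\cL$ be finite. Suppose that every loss
in $\cL$ is a positive combination of $\mathcal B$ with total weight $O(1)$, up
to a function of $y$ and uniform error $1/T$. Then
$\log(2|\mathcal B|)\ge\widetilde\Omega(T^{1-2/d})$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:nobasis}]
Regularize the losses in $\mathcal B$ by Lemma~\ref{lem:smooth}. Apply
Corollary~\ref{cor:on}, with $\rho=\delta=1/T$, to their tests $g_*/(2L)$
against two hypotheses. By \eqref{eq:identity} and \eqref{eq:growth}, the regret
is $\tO(\log(2|\mathcal B|))$ simultaneously on $\mathcal B$, and hence on
$\cL$. Compare with Theorem~\ref{thm:lower}.
\end{proof}

\section{Discussion and Open Problems}

Our constants and logarithmic exponents grow with $K$, and the algorithms
enumerate a net of losses of quasipolynomial size. We do not know whether the
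same rates can be reached in polynomial time. The proofs use Lipschitzness, so
they do not cover the logarithmic loss. The telescoping argument also needs the
comparator to stay fixed from one stage to the next, so it does not apply to
swap rules. For those we prove only the upper bound of
Theorem~\ref{thm:online}.

In summary, the convex Lipschitz proper losses can be learned together at the
single-loss rate only when there are few outcomes, and the threshold depends on
how the data arrive. An online learner pays for every sign pattern that the
loss can choose. An offline learner can offset those patterns by learning a
small part of them, and unlabeled examples tell it where a single label is
worth acting on.

\end{document}
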